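# Beating the Best Top-K Schedule in Hindsight: Accelerated Sparsified SGD with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Top-K methods spread a communication budget over the training rounds so as to minimize the final loss. Existing schedules optimize an error bound or a surrogate, and have no guarantee against the schedule that is actually best for the given loss. This paper gives such a guarantee for every smooth convex problem with $M$ arbitrarily heterogeneous workers. Suppose that the best schedule in hindsight uses $T_0$ rounds and $K_0$ coordinates in dimension $d$. Our method, AccTop-K, recovers all but an $\varepsilon$ fraction of its progress in $O(\sqrt{T_0/\varepsilon})$ rounds with $\tilde O(d+\sqrt{dK_0/(M\varepsilon)})$ coordinates per worker. The underlying theorem shows that $\tilde O(\sqrt{sd})$ coordinates per round, plus logarithmically many dense rounds, preserve the rate of uncompressed accelerated SGD. Here $s$ is the squared ratio of the $\ell_1$ and $\ell_2$ norms of the target model. Finally, a lower bound for arbitrary encoders with memory shows that, for exact gradients in high dimension, the total communication is optimal up to logarithmic factors.

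## I. Introduction

Sending gradients is often the most expensive part of distributed training. Top-K sparsification lowers this cost by transmitting only the entries of largest magnitude [2]. Ruan, Yan, Xiao, Song and Xu [1] asked how the sparsity level should vary over time when the number of rounds and the total number of coordinates are fixed. They proposed a schedule designed to lower an upper bound on the error.

Two questions remain. First, improving an upper bound says little about the schedule that is best on a given loss. Second, the usual analysis uses only the fact that Top-K keeps a $k/d$ fraction of the squared norm. Its round complexity therefore grows by at least $d/k$, which cancels the saving in each round. Known accelerated methods do not resolve this: for a fixed number of workers they replace $T_0$ rounds by about $\sqrt{T_0}$, but send about $d\sqrt{T_0}$ coordinates, which can far exceed $K_0$.

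We show that the savings from sparsification and acceleration can be obtained together. A sparsified descent ends at a point of small $\ell_1$ norm, and reaching such a point requires gradients that are accurate only in $\ell_\infty$. The difficulty is that each worker selects coordinates from its own gradient, which may bear no resemblance to the global one. We handle this with a server update that keeps the quadratic variation of the local gradients small at all time scales simultaneously.

The contributions are as follows.

- We prove that AccTop-K retains the rate of uncompressed accelerated SGD with $\tilde O(\sqrt{sd})$ coordinates per round, and with $\tilde O(\sqrt{sd/M})$ for exact gradients. No similarity between the workers is assumed. If the gradients are exact and the workers share a minimizer, a variant that sends only Top-K messages has total communication independent of $d$.

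- We prove that, on every instance, one run competes with all Top-K schedules. It needs roughly the square root of their number of rounds, and the square root of their budget measured in dense vectors.

- We prove a matching lower bound on the total communication. It holds for arbitrary adaptive encoders and arbitrary server updates.

## II. Related Work

The compression level has been adapted by online learning [3], by detecting critical phases [4], by hard thresholds [5], and by switching among compressors [6]. Hard thresholds are optimal for the total compression error of a fixed sequence of vectors [5]. Our benchmark is the final loss of the actual dynamics.

Compression has also been combined with acceleration, for contractive compressors in ADEF [8] and for unbiased compressors in ADIANA [9]. Iosub and Levy [10] reduce the effect of unbiased compression on the noise term. These rates depend on the ratio $d/k$ whatever the structure of the solution. The lower bounds in [9] concern linear-span methods and a compressor chosen by an adversary.

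Bounds in the $\ell_1$ norm appear in sparsified mirror descent [11] and Frank–Wolfe methods [12]. Greedy and random coordinates are combined in accelerated coordinate descent on one machine [13], [14]. The closest rate to ours is that of Dvurechensky, Gorbunov and Gasnikov [15], who use $\tilde O(\sqrt{dL\|w^*\|_1^2/\varepsilon})$ sequential derivatives along dense random directions. Our method uses locally selected coordinates, takes only as many rounds as the uncompressed method, and gains a further factor $\sqrt M$.

Several ingredients are borrowed. The workers track their gradients as in EF21 [7] and debias Top-K by sampling its residual as in [16]. The server builds on accelerated stochastic approximation [17] and exponentiated gradients [20]. Momentum toward a snapshot comes from Katyusha [18], and nested snapshots appear in [19]. The dyadic decomposition is the Rademacher–Menshov device. The new step is to apply snapshot momentum at every dyadic scale and thereby control local Top-K residuals without a factor $d/k$. The lower bound uses adaptive exposure of a Gaussian matrix, as in [21], and splits the objective into low-rank parts in the spirit of [22].

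## III. System Model

A server and $M\le d$ workers minimize
$$F(w)=\frac1M\sum_{i=1}^M f^i(w),\qquad w\in\mathbb R^d,$$
starting from the origin. We count the coordinates that each worker sends, and treat the server's broadcast as free. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

A *sparsified run* with $T_0$ rounds and budget $K_0$ is any sequence
$$w_{t+1}=w_t-\frac\eta M\sum_{i=1}^M c_t^i,\qquad w_0=0,\quad 0\le t<T_0,\tag{1}$$
in which the messages $c_t^i$ of each worker have at most $K_0$ nonzero entries in total. We take $T_0\le K_0\le dT_0$. The *energy* of the run is
$$H=\frac{\eta^2}{M}\sum_{t,i}\|c_t^i\|^2 .$$

The analysis in [1] treats the aggregated message as Top-K of the global gradient. Accordingly, a *Top-K schedule* is the run with $c_t^i=\mathrm{Top}_{k_t}(\nabla F(w_t))$ and $\eta\le 1/L$, where $L$ is the smoothness constant. The noiseless design problem of [1] has the value
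$$F^{\rm sch}=\min\Big\{F(w_{T_0}):\ \textstyle\sum_t k_t\le K_0\Big\}.\tag{2}$$
The minimizing schedule may depend on all of $F$. We aim to compete with it using only sparse messages formed from local gradients.

## IV. Proposed Algorithm

We first analyze the method against an arbitrary target model. We then choose its parameters to compete with (2).

### A. Convergence Analysis

**Assumption 1** (Smoothness and Convexity). Each $f^i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2** (Stochastic Gradients). At the query point $x_t$, worker $i$ obtains $g_t^i=\nabla f^i(x_t)+\xi_t^i$. Given the past, the $\xi_t^i$ are independent and centered, with $\mathbb E\|\xi_t^i\|^2\le\sigma^2$.

Convexity replaces the Polyak–Łojasiewicz condition of [1], under which acceleration is impossible in general [23].

Fix a target $u$ with $\|u\|_1\le R_1$ and $\|u\|\le R_2$. It need not be a minimizer, and the method does not know it. We may assume $s:=R_1^2/R_2^2\in[1,d]$.

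The method runs for $T=2^J-1$ rounds at a level $k\in\{1,\dots,d\}$, and we write $K=kT$. *Epoch* $m\in\{0,\dots,J-1\}$ consists of the rounds $2^m\le t<2^{m+1}$. There are two independent options.

- *Refresh.* If it is on, set $\zeta=0$. Otherwise let $\zeta^2\ge\frac1M\sum_i\|\nabla f^i(u)\|^2$.
- *Sampling.* If it is on, set $P=d\ln(2d)/(Mk)$. Otherwise set $P=T$.

The remaining parameters are
$$\omega=\sqrt{\zeta^2+T\sigma^2},\qquad \theta=\frac{1024J^2LR_1}{k}+\frac{8T\omega}{\sqrt{kP}},\qquad \alpha=4L+\frac{\sigma T^{3/2}}{R_2\sqrt M}.\tag{3}$$
Set $\beta=\theta R_1d/(Mk)$ if sampling is on, and $\beta=0$ otherwise.

**Workers.** Worker $i$ and the server share a vector $h^i$, which is reset to zero at the start of each epoch. In round $t$ the worker sends $\mathrm{Top}_k(g_t^i-h^i)$, and both sides add this message to $h^i$. With refresh on, the first round of each epoch uses $\mathrm{Top}_d$. Let $h_t^i$ be the updated vector, and put
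$$r_t^i=g_t^i-h_t^i,\qquad \tau_t^i=\|r_t^i\|_\infty .$$

The worker is *active* if sampling is on and $t\tau_t^i\le\theta$. An active worker also sends the entries of $r_t^i$ on an independent, uniformly random set of $k$ coordinates. Let $\hat r_t^i$ be this sparse vector multiplied by $d/k$, and let $\hat r_t^i=0$ for an inactive worker. The server forms
$$\hat g_t=\frac1M\sum_i(h_t^i+\hat r_t^i).\tag{4}$$

**Server.** For $0\le\ell<J$ let $[t]_\ell=2^\ell\lfloor t/2^\ell\rfloor$, and let $\Lambda_t=\{0\le \ell<J:2^\ell\text{ divides }t\}$. Define
$$A_t=\frac{t(t+1)}2,\qquad B_t=\frac{A_t}{2J},\qquad C_t=A_t-\sum_{\ell<J}B_{[t]_\ell}\ \ge\ \frac{t^2}4 .$$
For a probability vector $q=(q^+,q^-)\in\mathbb R^{2d}$, put $Zq=R_1(q^+-q^-)$. Start from the uniform vector $q_0$ and from $x_0=y_0=z_0=0$. Round $t$ uses
$$x_t=\frac{t z_{t-1}+C_{t-1}y_{t-1}+\sum_{\ell\in\Lambda_t}B_{t-2^\ell}\,x_{t-2^\ell}}{t+C_{t-1}+\sum_{\ell\in\Lambda_t}B_{t-2^\ell}},\tag{5}$$
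$$q_t\in\arg\min_q\Big\{t\langle\hat g_t,Zq\rangle+\frac\alpha2\|Zq-z_{t-1}\|^2+\beta\,\mathrm{KL}(q\|q_{t-1})\Big\},\tag{6}$$
$$z_t=Zq_t,\qquad y_t=x_t+\frac t{C_t}(z_t-z_{t-1}).\tag{7}$$
The minimum in (6) is over probability vectors, and KL terms are omitted when $\beta=0$. The output is
$$\bar w=\frac1{A_T}\Big(C_Ty_T+\sum_{\ell<J}B_{[T]_\ell}\,x_{[T]_\ell}\Big).\tag{8}$$

The analysis uses the divergence $D(v,x)=F(v)-F(x)-\langle\nabla F(x),v-x\rangle\ge0$ and the quantities
$$\Phi_t=C_tF(y_t)+\sum_{\ell<J}B_{[t]_\ell}F(x_{[t]_\ell})-A_tF(u),$$
$$\mathcal D_t=tD(u,x_t)+\sum_{\ell\in\Lambda_t}B_{t-2^\ell}D(x_{t-2^\ell},x_t),\qquad \mathcal S=\frac1M\,\mathbb E\sum_{t,i}(t\tau_t^i)^2 .$$

**Lemma 1** (Descent at All Time Scales). In every round,
$$\Phi_t-\Phi_{t-1}+\mathcal D_t\le \mathcal R_t:=t\langle\nabla F(x_t),z_t-u\rangle+2L\|z_t-z_{t-1}\|^2 .$$

**Lemma 2** (Dimension-Free Bound for Local Top-K Residuals).
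$$k\,\mathcal S\le512J^2L\;\mathbb E\sum_t\mathcal D_t+32T^2\omega^2 .$$

**Lemma 3** (Cost of the Residuals).
$$\mathbb E\sum_t\mathcal R_t\le2LR_2^2+\frac{\sigma R_2T^{3/2}}{\sqrt M}+\theta R_1P+\frac{2R_1}\theta\,\mathcal S .$$

The terms $\mathcal D_t$ gained in Lemma 1 pay for the residuals in Lemma 3. This gives the main bound.

**Theorem 1** (Upper Bound for Convergence Error). Under Assumptions 1 and 2,
$$\mathbb EF(\bar w)-F(u)\le\underbrace{\frac{4LR_2^2}{T^2}+\frac{2\sigma R_2}{\sqrt{MT}}}_{\text{uncompressed rate}}+\underbrace{2048J^2LR_1^2\rho+32R_1\omega\sqrt\rho}_{\text{cost of sparsification}},\tag{9}$$
where
$$\rho=\frac{d\ln(2d)}{MK^2}\ \text{ with sampling},\qquad \rho=\frac1K\ \text{ without sampling}.$$
Each worker sends at most $2K$ coordinates, plus $Jd$ if refresh is on. If $k=d$ and sampling is off, the last two terms of (9) can be dropped.

*Proof.* Appendix A proves the three lemmas and the theorem. ∎

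With refresh on, no measure of heterogeneity appears in (9).

### B. The Proposed AccTop-K Algorithm

We now choose $k$ and $T$. Whenever a formula below gives $k\ge d$, we use $k=d$ with sampling off.

**Corollary 1** (Sparsification without Slowdown). Let $u$ be a minimizer of $F$, and write $F^*=F(u)$.

(a) With refresh, sampling and $k=\lceil J\sqrt{sd\ln(2d)}\rceil$,
$$\mathbb EF(\bar w)-F^*=O\Big(\frac{LR_2^2}{T^2}+\frac{\sigma R_2}{\sqrt{MT}}\Big).$$

(b) If $\sigma=0$, then $k=\lceil J\sqrt{sd\ln(2d)/M}\rceil$ suffices. Expected error $\varepsilon\le LR_2^2$ is reached in $O(\sqrt{LR_2^2/\varepsilon})$ rounds, and each worker sends
$$O\Big(Jd+J\sqrt{\frac{d\ln(2d)\,LR_1^2}{M\varepsilon}}\Big)$$
coordinates.

(c) Suppose also that $u$ minimizes every $f^i$. With both options off, the method is deterministic and reaches error $\varepsilon$ in $O(\sqrt{LR_2^2/\varepsilon})$ rounds with $O(J^2LR_1^2/\varepsilon)$ coordinates per worker.

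*Proof.* Substitute into (9). For (c), take $\zeta=0$ and $k=\lceil J^2sT\rceil$. ∎

The comparison with schedules needs no assumption on a minimizer, because the schedule itself supplies the target.

**Lemma 4** (Endpoint of a Sparsified Run). Every run (1) satisfies $\|w_{T_0}\|_1^2\le K_0H$ and $\|w_{T_0}\|^2\le T_0H$. Every Top-K schedule has $H\le2(F(0)-F(w_{T_0}))/L$.

*Proof.* Apply the triangle inequality to (1), followed by Cauchy–Schwarz. For the first bound the sum runs over at most $MK_0$ nonzero entries, and for the second over $MT_0$ messages. For a schedule with message $c_t$ we have $\langle\nabla F(w_t),c_t\rangle=\|c_t\|^2$. Smoothness gives $F(w_{t+1})\le F(w_t)-\frac\eta2\|c_t\|^2$. Sum over $t$ and use $\eta\le1/L$. ∎

**Corollary 2** (Competing with the Best Schedule in Hindsight). Let $\sigma=0$ and $\varepsilon\in(0,1]$, and let $\Delta>0$ be any upper bound on $F(0)-F^{\rm sch}$. With parameters depending only on $T_0,K_0,\Delta,\varepsilon,L,d,M$, the method achieves
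$$\mathbb EF(\bar w)\le F^{\rm sch}+\varepsilon\Delta$$
in $O(\sqrt{T_0/\varepsilon})$ rounds, and each worker sends
$$O\Big(Jd+J\sqrt{\frac{dK_0\ln(2d)}{M\varepsilon}}\Big)$$
coordinates. The same output satisfies $\mathbb EF(\bar w)\le F(w_{T_0})+\varepsilon\Delta$ for every run (1) of energy at most $2\Delta/L$.

*Proof.* Turn both options on, and set $R_1^2=2K_0\Delta/L$ and $R_2^2=2T_0\Delta/L$. By Lemma 4, each endpoint in question is a valid target. The bound (9) becomes
$$\frac{8T_0\Delta}{T^2}+\frac{4096J^2dK_0\ln(2d)\,\Delta}{MK^2}.$$
Take the smallest $T=2^J-1\ge4\sqrt{T_0/\varepsilon}$, and the smallest $k$ with $kT\ge91J\sqrt{dK_0\ln(2d)/(M\varepsilon)}$. Each term is then at most $\varepsilon\Delta/2$. Rounding $k$ adds at most $T$ to $K$, which is absorbed because $T_0\le K_0$ and $M\le d$. ∎

The last statement covers local Top-K, error compensation, and even supports chosen with full knowledge of $F$, provided the run meets the energy bound. Algorithm 1 collects the steps.

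> **Algorithm 1: AccTop-K in Distributed SGD**
>
> For $t=1,\dots,T$:
>
> 1. **Server:** broadcast $x_t$ from (5).
> 2. **Each worker $i$:** compute $g_t^i$. If $t$ is a power of two, reset $h^i$ to zero.
> 3. Send $\mathrm{Top}_k(g_t^i-h^i)$ and add it to $h^i$. Use $\mathrm{Top}_d$ if $t$ is a power of two and refresh is on.
> 4. If sampling is on and $t\|g_t^i-h^i\|_\infty\le\theta$, also send $k$ random entries of $g_t^i-h^i$.
> 5. **Server:** form $\hat g_t$ by (4) and update by (6) and (7).
>
> Output $\bar w$ from (8).

## V. Evaluation

Our evaluation is theoretical. Table I compares the guarantees for exact gradients, with $T_\varepsilon=\sqrt{LR_2^2/\varepsilon}$ and with constants and logarithms suppressed.

| Method | Rounds | Numbers sent per worker |
|---|---|---|
| Uncompressed acceleration [17] | $T_\varepsilon$ | $dT_\varepsilon$ |
| ADEF with Top-K [8] | $(d/k)^2T_\varepsilon$ | $(d^2/k)T_\varepsilon$ |
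| ADIANA with Rand-K, $k=d/\sqrt M$ [9] | $T_\varepsilon+\sqrt M\,T_\varepsilon^{2/3}$ | $dT_\varepsilon^{2/3}+dT_\varepsilon/\sqrt M$ |
| Method of [15] with shared directions | $\sqrt{sd}\,T_\varepsilon$ | $\sqrt{sd}\,T_\varepsilon$ |
| **AccTop-K** | $T_\varepsilon$ | $d+\sqrt{sd/M}\,T_\varepsilon$ |
| **AccTop-K**, common minimizer | $T_\varepsilon$ | $\min\{sT_\varepsilon^2,\sqrt{sd/M}\,T_\varepsilon\}$ |

*Table I: Cost of reaching error $\varepsilon$.*

We next compare with every possible compression scheme. A *$T$-round protocol* has a shared random seed and works as follows.

- In each round, the server broadcasts a point determined by the seed and the earlier messages.
- Each worker evaluates its exact gradient at that point. It then sends any function of its gradient history, the seed and all earlier messages.
- The output $w$ is any function of the seed and the transcript.

The protocol uses *$b$ bits per worker* if, for each seed, there are at most $2^{Mb}$ possible transcripts. The bits may thus be allocated adaptively across rounds and workers.

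**Theorem 2** (Lower Bound for Communication Cost). There are absolute constants $c,C>0$ with the following property. Let $T\ge N\ge1$ be integers, let $M$ divide $d$, and suppose $d\ge CMN^2T\ln(2T)$. Fix $L,R>0$ and a $T$-round protocol using $dN$ bits per worker. Then there are quadratics satisfying Assumption 1 such that $F$ is $\mu$-strongly convex with $L/\mu\le CMN^2$, its minimizer has norm at most $R$, and with probability at least $1/2$,
$$F(w)-F^*\ \ge\ \tfrac12\big(F(0)-F^*\big)\ \ge\ \frac{cLR^2}{MN^2}.$$

*Proof.* See Appendix B. ∎

In the stated range of dimensions, this has two consequences.

First, take $R=R_1/\sqrt d\le R_2$ and $N=\lceil b/d\rceil$ with $b\ge d$. The minimizer obeys both norm bounds, and the expected error is $\Omega(LR_1^2d/(Mb^2))$. This matches the third term of (9), including its dependence on $M$.

Second, on this instance a constant schedule with any level $k_0$ and $\eta=1/L$ contracts the gap by $1-k_0\mu/(dL)$ per round. It removes 95% of the gap with $K_0=\Theta(dMN^2)$ coordinates. A protocol with $dN=\Theta(\sqrt{dK_0/M})$ bits leaves at least a quarter of the gap in expectation. Hence the term $\sqrt{dK_0/M}$ in Corollary 2 is necessary already for $\varepsilon=1/10$.

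Counting bits instead of coordinates costs AccTop-K only a logarithmic factor. By (5) and (7), $\|x_t\|_1\le9TR_1$, so exact gradient entries are bounded by $\|\nabla f^i(0)\|+9TLR_1$. Rounding them without bias to a grid of mesh $\delta$ gives Assumption 2 with $\sigma^2=d\delta^2/4$. By (9), an inverse-polynomial mesh suffices.

## VI. Conclusion

On every smooth convex problem, a constant sparsity level with a few dense rounds and multiscale server momentum approximates the best Top-K schedule at roughly the square root of its cost. For exact gradients and budgets of at least $d$, the communication is optimal up to logarithms in high dimension.

The method needs norm bounds on the target, and its constants are not optimized. We do not claim optimality of the last term of (9). The lower bound does not cover workers that evaluate gradients at private points.

## VII. Appendix

### A. Proof for Theorem 1

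**Proof of Lemma 1.** Let $W$ be the denominator in (5). If $\ell\in\Lambda_t$, then $[t]_\ell=t$ and $[t-1]_\ell=t-2^\ell$. Otherwise $[t]_\ell=[t-1]_\ell$. Since $A_t-A_{t-1}=t$, we obtain $W=C_t+|\Lambda_t|B_t$ and
$$\Phi_t-\Phi_{t-1}=\big[C_tF(y_t)+|\Lambda_t|B_tF(x_t)\big]-\Big[tF(u)+C_{t-1}F(y_{t-1})+\sum_{\ell\in\Lambda_t}B_{t-2^\ell}F(x_{t-2^\ell})\Big].$$
By smoothness, (7) and $C_t\ge t^2/4$, the first bracket is at most
$$WF(x_t)+t\langle\nabla F(x_t),z_t-z_{t-1}\rangle+2L\|z_t-z_{t-1}\|^2 .$$
Expand each term of the second bracket around $x_t$. By (5), that bracket equals
$$WF(x_t)+t\langle\nabla F(x_t),u-z_{t-1}\rangle+\mathcal D_t+C_{t-1}D(y_{t-1},x_t).$$
Subtract, and use $D\ge0$. ∎

**Proof of Lemma 2.** The Top-K message $c_t^i$ has $k$ entries of magnitude at least $\tau_t^i$, so $k(\tau_t^i)^2\le\|c_t^i\|^2$. In a refresh round $\tau_t^i=0$, so the message of that round can be left out.

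Fix an epoch $m$, a worker $i$ and a coordinate $j$. Write $\phi_t$, $\phi^u$ and $e_t$ for the $j$th entries of $\nabla f^i(x_t)$, $\nabla f^i(u)$ and $\xi_t^i$. Let $\mathcal P_m$ be the set of pairs $(t-2^\ell,t)$ with $\ell\in\Lambda_t$ and both endpoints in the epoch, and put
$$v=\sum_{(a,b)\in\mathcal P_m}(\phi_b-\phi_a)^2 .$$
An interval with endpoints in the epoch splits into at most $2J$ such dyadic intervals, at most two of each length. Non-overlapping intervals use different dyadic pieces. By Cauchy–Schwarz, any times $t_1<\dots<t_p$ in the epoch satisfy
$$\sum_l(\phi_{t_{l+1}}-\phi_{t_l})^2\le2Jv.\tag{10}$$

Now let $t_1<\dots<t_p$ be the times at which the Top-K step selects coordinate $j$. The first transmitted value is $\phi_{t_1}+e_{t_1}$. The later ones are the successive differences of $\phi_{t_l}+e_{t_l}$. By (10), their squares sum to at most
$$2\phi_{t_1}^2+4Jv+8\sum_te_t^2,$$
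where sums over $t$ range over the epoch. With refresh on, the first value is left out and the term $2\phi_{t_1}^2$ disappears. Otherwise (10) gives, for each $t$ in the epoch,
$$\phi_{t_1}^2\le6Jv+3(\phi_t-\phi^u)^2+3(\phi^u)^2,$$
and we average this over the $2^m$ values of $t$.

Sum over $j$ and average over $i$. Assumption 1 implies the standard inequality
$$\frac1M\sum_i\|\nabla f^i(x')-\nabla f^i(x)\|^2\le2LD(x',x).$$
In both cases we therefore get
$$\frac kM\sum_{t,i}(\tau_t^i)^2\le32JL\sum_{(a,b)\in\mathcal P_m}D(x_a,x_b)+\frac{12L}{2^m}\sum_tD(u,x_t)+6\zeta^2+\frac8M\sum_{t,i}\|\xi_t^i\|^2 .$$
Within the epoch, $t^2\le4^{m+1}$, $4^m\le4JB_a$ and $2^m\le t$. The epoch thus contributes at most
$$512J^2L\;\mathbb E\sum_t\mathcal D_t+24\cdot4^m\zeta^2+32\cdot8^m\sigma^2$$
to $k\mathcal S$. Finally, $\sum_m2^m=T$ gives $\sum_m4^m\le T^2$ and $\sum_m8^m\le T^3$. ∎

**Proof of Lemma 3.** Since $\|u\|_1\le R_1$, there is a probability vector $q^*$ with $Zq^*=u$. Put $\Psi_t=\frac\alpha2\|u-z_t\|^2+\beta\,\mathrm{KL}(q^*\|q_t)$. The optimality condition for (6) gives the three-point inequality
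$$t\langle\hat g_t,z_t-u\rangle\le\Psi_{t-1}-\Psi_t-\frac\alpha2\|z_t-z_{t-1}\|^2-\beta\,\mathrm{KL}(q_t\|q_{t-1}).\tag{11}$$
Moreover, $\Psi_T\ge0$ and $\Psi_0\le\alpha R_2^2/2+\beta\ln(2d)$.

Write $\nabla F(x_t)=\hat g_t-\xi_t-\nu_t+b_t$, where
$$\xi_t=\frac1M\sum_i\xi_t^i,\qquad\nu_t=\frac1M\sum_{i\text{ active}}(\hat r_t^i-r_t^i),\qquad b_t=\frac1M\sum_{i\text{ inactive}}r_t^i .$$
We bound the three error terms in turn.

*Gradient noise.* This term vanishes if $\sigma=0$. Otherwise, $\mathbb E\langle\xi_t,z_{t-1}-u\rangle=0$ and Young's inequality give
$$\mathbb E\Big[-t\langle\xi_t,z_t-u\rangle-\frac{\alpha-4L}2\|z_t-z_{t-1}\|^2\Big]\le\frac{t^2\sigma^2}{2M(\alpha-4L)}.\tag{12}$$
By (3), the sum of these bounds plus $\alpha R_2^2/2$ is at most $2LR_2^2+\sigma R_2T^{3/2}/\sqrt M$.

*Sampling noise.* Suppose that sampling is on. Condition on everything up to the random coordinate sets of round $t$, and let $a=-tZ^\top\nu_t/\beta$. The Gibbs variational inequality gives
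$$-t\langle\nu_t,z_t\rangle-\beta\,\mathrm{KL}(q_t\|q_{t-1})\le\beta\ln\sum_{j=1}^{2d}q_{t-1,j}\,e^{a_j}.$$
Each $a_j$ is a sum of independent centered variables, one for each active worker. The variable of worker $i$ has magnitude at most $t\tau_t^iR_1d/(\beta Mk)\le1$, and variance at most $(t\tau_t^iR_1/(\beta M))^2d/k$.

A centered variable $X$ with $|X|\le1$ satisfies $\mathbb Ee^X\le e^{\mathbb EX^2}$. Together with Jensen's inequality and $\mathbb E\langle\nu_t,u\rangle=0$, this gives the conditional bound
$$\mathbb E\big[-t\langle\nu_t,z_t-u\rangle-\beta\,\mathrm{KL}(q_t\|q_{t-1})\big]\le\frac{R_1}{\theta M}\sum_{i\text{ active}}(t\tau_t^i)^2 .\tag{13}$$

*Bias.* Since $\|z_t-u\|_1\le2R_1$,
$$t\langle b_t,z_t-u\rangle\le\frac{2R_1}M\sum_{i\text{ inactive}}t\tau_t^i .\tag{14}$$
With sampling on, an inactive worker has $t\tau_t^i\le(t\tau_t^i)^2/\theta$, and $\beta\ln(2d)=\theta R_1P$. With sampling off, $\beta=0$ and $\nu_t=0$. In that case use $2t\tau_t^i\le\theta/2+2(t\tau_t^i)^2/\theta$, whose constant part contributes $\theta R_1T/2\le\theta R_1P$ in total.

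Adding (11)–(14) and summing over $t$ proves the lemma. ∎

**Completion of the proof.** The query points are bounded, so all expectations are finite. We have $\Phi_0=0$, and convexity gives $A_T(F(\bar w)-F(u))\le\Phi_T$.

Combine Lemmas 1–3. Since $\theta\ge1024J^2LR_1/k$, the coefficient of $\mathbb E\sum_t\mathcal D_t$ on the right is at most one, and this sum cancels. What remains is
$$A_T\big(\mathbb EF(\bar w)-F(u)\big)\le2LR_2^2+\frac{\sigma R_2T^{3/2}}{\sqrt M}+\theta R_1P+\frac{64R_1T^2\omega^2}{\theta k}.$$
By (3), the last two terms total at most $1024J^2LR_1^2P/k+16R_1T\omega\sqrt{P/k}$. Dividing by $A_T\ge T^2/2$ and using $\rho=P/(kT^2)$ gives (9).

If $k=d$ and sampling is off, then $b_t=\nu_t=0$, and Lemma 1 with (11) and (12) suffices. The coordinate count is immediate from the algorithm. ∎

### B. Proof for Theorem 2

We use four standard facts [24]–[26].

- **(F1)** A $p\times q$ standard Gaussian matrix has expected operator norm at most $\sqrt p+\sqrt q$.
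- **(F2)** A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It exceeds its median by more than $x\ge0$ with probability at most $e^{-x^2/2}$.
- **(F3)** For distributions $\pi$ and $\pi'$, we have $\mathbb E_\pi\varphi\le\mathrm{KL}(\pi\|\pi')+\ln\mathbb E_{\pi'}e^\varphi$.
- **(F4)** A sum of $M$ independent centered $p\times p$ matrices, each of norm at most $a$, has expected norm $O(a\sqrt{M\ln(2p)})$.

We also need a deterministic lemma.

**Lemma 5** (Triangular Systems). Let $S=S_1+S_2$ be strictly lower triangular, with $\|S_1\|_F^2\le A$ and $\|S_2\|\le1/4$. Put $B=128A+9$, and suppose $\|S\|^2\le1+1/B$. Then the solution of $y=e_1+Sy$ satisfies $\|y\|^2\le B$.

*Proof.* Split the indices $2,3,\dots$ greedily into maximal consecutive blocks $I$ with $\|S_{I,I}\|\le1/2$. If $I$ is not the last block, adding the next index gives a submatrix of norm greater than $1/2$ whose last column is zero. The columns of $S_1$ indexed by $I$ therefore have Frobenius norm greater than $1/4$. So there are at most $16A+1$ blocks.

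We have $y_1=1$, and we show by induction that each block adds at most $8$ to $\|y\|^2$. Let $\tilde y$ agree with $y$ before the block $I$ and vanish elsewhere. By induction, $\|\tilde y\|^2\le B$. Before $I$, the vector $S\tilde y$ agrees with $\tilde y-e_1$. Hence
$$\|(S\tilde y)_I\|^2\le(1+1/B)\|\tilde y\|^2-(\|\tilde y\|^2-1)\le2 .$$
Since $y_I=(S\tilde y)_I+S_{I,I}y_I$, we get $\|y_I\|^2\le8$. Thus $\|y\|^2\le1+8(16A+1)=B$. ∎

**The instance.** Let $r=d/M$. Let $X_1,\dots,X_M$ be independent $r\times d$ matrices with i.i.d. $\mathcal N(0,1/d)$ entries, and let $X$ be the $d\times d$ matrix obtained by stacking them. Fix a unit vector $v_1$ and an integer $n=\Theta(N)$, to be chosen in Step 5. Set
$$Q^i(x)=\frac12\|X_ix\|^2+\frac1M\Big(\frac{\|x\|^2}{2n^2}-\langle v_1,x\rangle\Big),\qquad Q=\sum_iQ^i .$$
We work with the $Q^i$ and rescale at the end. Fix the seed, and let $\Pi$ be the transcript.

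**Step 1: Exposing the matrices.** Put $m=T+2$. Apply Gram–Schmidt to $v_1$, the $T$ query points and the output, inserting a canonical new direction whenever a vector is dependent on the earlier ones. This gives a matrix $V=[v_1,\dots,v_m]$ with orthonormal columns, determined by $\Pi$. Let $P_i=[p_1^i,\dots,p_m^i]$ be the Gram–Schmidt basis of $X_iv_1,\dots,X_iv_m$.

At stage $t$, reveal $X_iv_t$ and then $X_i^\top p_t^i$ for every $i$. The first $t$ stages determine all gradients on the span of $v_1,\dots,v_t$, and so they determine $v_{t+1}$.

By induction and rotation invariance, the parts of the $X_i$ between the orthogonal complements of the revealed directions remain independent Gaussian matrices. Therefore
$$X_i^\top p_t^i=\lambda_t^iv_t+\gamma_t^i.\tag{15}$$
Given the earlier stages, these quantities are independent over $i$. Moreover, $\sqrt d\,\lambda_t^i\sim\chi_{r-t+1}$, and $\gamma_t^i$ is Gaussian with covariance $I/d$ on the orthogonal complement of $v_1,\dots,v_t$.

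Let $E_i$ be auxiliary independent lower triangular matrices with i.i.d. $\mathcal N(0,1/d)$ entries on and below the diagonal. Let $G_i$ have the columns $\gamma_t^i+\sum_{l\le t}(E_i)_{tl}v_l$. Then $G_1,\dots,G_M$ are independent matrices with i.i.d. $\mathcal N(0,1/d)$ entries, and
$$P_i^\top X_iV=\Gamma_i+(G_i^\top V-E_i),\qquad\Gamma_i=\mathrm{diag}(\lambda_1^i,\dots,\lambda_m^i).$$
The matrix in parentheses is strictly upper triangular.

A bar will denote $M^{-1/2}\sum_i$. Put $Y=\bar G^\top V-\bar E$, and write the output as $w=Va$. By Cauchy–Schwarz,
$$\|Xw\|^2\ge\sum_i\|P_i^\top X_iVa\|^2\ge\|(\bar\Gamma+Y)a\|^2.\tag{16}$$

**Step 2: Using the bit budget.** The event that $\Pi$ takes a given value is an intersection of events that each involve only one $X_i$. Also, $G_i$ is a function of $(X_i,E_i,\Pi)$. Hence the $G_i$ are conditionally independent given $\Pi$.

Since the $G_i$ are also independent unconditionally, the mutual informations $I_i=I(G_i;\Pi)$ sum to at most the entropy of $\Pi$. Thus $\sum_iI_i\le MdN$.

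Fact (F3) with linear test functions gives $\mathbb E\|\mathbb E[G_i|\Pi]\|_F^2\le2I_i/d$. For $i\ne j$, conditional independence gives
$$\mathbb E\big\langle\mathbb E[G_i|\Pi],\mathbb E[G_j|\Pi]\big\rangle=\mathbb E\langle G_i,G_j\rangle=0 .$$
It follows that
$$\mathbb E\|\mathbb E[\bar G|\Pi]\|_F^2\le2N.\tag{17}$$

Write $G_i^\top V=Z_i'+Z_i''$, where $Z_i''$ is the Frobenius projection onto the operator-norm ball of radius $4\sqrt{m/d}$. If $G_i$ were independent of $\Pi$, then $Z_i'=0$ would hold with probability at least $1/2$ for each $V$, by (F1). Fact (F2) would then give $\mathbb E\exp(d\|Z_i'\|_F^2/4)\le2$. Applying (F3) to the joint law and the product of its marginals yields
$$\mathbb E\|Z_i'\|_F^2\le4(I_i+\ln2)/d.\tag{18}$$

Now decompose $Y=Y_1+Y_2$, where
$$Y_1=\mathbb E[\bar G|\Pi]^\top V+\frac1{\sqrt M}\sum_i\big(Z_i'-\mathbb E[Z_i'|\Pi]\big),$$
$$Y_2=\frac1{\sqrt M}\sum_i\big(Z_i''-\mathbb E[Z_i''|\Pi]\big)-\bar E .$$
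Conditional independence, (17) and (18) give $\mathbb E\|Y_1\|_F^2\le10N$. Jensen's inequality and (F1) give $\mathbb E\|\bar E\|\le2\sqrt{m/d}$. Applying (F4) conditionally on $\Pi$ then gives $\mathbb E\|Y_2\|=O(\sqrt{m\ln(2m)/d})$.

**Step 3: The progress of the protocol.** Since $\|Y\|\le\|\bar G\|+\|\bar E\|$, facts (F1) and (F2) give $\mathbb E(\|Y\|-1)_+=O(\sqrt{m/d})$. By (F2), each diagonal entry of $\bar\Gamma$ has variance at most $1/d$ and mean in $[1-m/r,1]$. Thus $\mathbb E\|\bar\Gamma-I\|\le Mm/d+\sqrt{m/d}$.

Fix a small absolute constant $\delta>0$, and take $C$ large in terms of $\delta$. By Markov's inequality, with probability at least $0.9$,
$$\|Y_1\|_F^2\le1000N,\qquad\max\big\{\|Y_2\|,\ \|Y\|-1,\ \|\bar\Gamma-I\|\big\}\le\delta/N .$$
On this event $\|\bar\Gamma^{-1}\|\le2$, and Lemma 5 applies to $S=-Y^\top\bar\Gamma^{-1}$ with $A=4000N$. Its solution satisfies $(\bar\Gamma+Y)^\top\bar\Gamma^{-1}y=e_1$. By (16),
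$$\langle v_1,w\rangle=a_1=\big\langle\bar\Gamma^{-1}y,(\bar\Gamma+Y)a\big\rangle\le2\sqrt B\,\|Xw\| .$$
Consequently,
$$Q(w)\ge-2B\ge-C_1N,\tag{19}$$
where $C_1$ is an absolute integer constant that does not depend on $n$.

**Step 4: The minimum.** Apply the exposure (15) to $X$ as a single block, now with the new directions $v_{t+1}=\gamma_t/\kappa_t$, where $\kappa_t=\|\gamma_t\|$. With $\kappa_0=0$, this gives
$$X^\top p_t=\lambda_tv_t+\kappa_tv_{t+1},\qquad Xv_t=\lambda_tp_t+\kappa_{t-1}p_{t-1}.$$
Here $\sqrt d\,\lambda_t\sim\chi_{d-t+1}$ and $\sqrt d\,\kappa_t\sim\chi_{d-t}$.

Call $X$ *good* if $\|X\|\le3$ and all $\lambda_t,\kappa_t$ with $t\le n$ lie within $1/(10n)$ of one. By (F1), (F2) and Chebyshev's inequality, $X$ is good with probability $1-O(n^3/d)$. Since $T\ge N$, this is at least $0.9$ for large $C$.

Let $X$ be good, and put $s_t=(-1)^{t-1}(n-t+1)$ for $t\le n+1$. Then $|s_t+s_{t+1}|=1$ and $\sum_ts_t^2\le n^3$. The vector $x=\sum_{t\le n}s_tv_t$ satisfies
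$$\langle v_1,x\rangle=n,\qquad\|x\|^2\le n^3,\qquad\|Xx\|^2=\sum_{t\le n}(\lambda_ts_t+\kappa_ts_{t+1})^2\le2n .$$
Hence
$$Q^*\le Q(x/3)\le-n/6.\tag{20}$$

Similarly, $p=\frac1n\sum_{t\le n}s_tp_t$ satisfies $\|p\|^2\le n$ and $\|X^\top p-v_1\|^2\le2/n$. For the minimizer $x^*$ of $Q$, it follows that
$$\langle v_1,x^*\rangle\le\sqrt n\,\|Xx^*\|+\sqrt{2/n}\,\|x^*\|\le\sqrt{3n}\,\big(\|Xx^*\|^2+\|x^*\|^2/n^2\big)^{1/2}.$$
Together with $Q(x^*)\le0$, this gives $\|x^*\|^2\le12n^3$.

**Step 5: Rescaling.** Choose $n=12C_1N$. By (19) and (20), with probability at least $0.8$ over $X$ and the seed, $X$ is good and $Q(w)\ge Q^*/2$. Hence there is a fixed good $X$ for which $Q(w)\ge Q^*/2$ with probability at least $1/2$ over the seed.

For this $X$, each $Q^i$ is convex and 10-smooth. Set
$$f^i(x)=\frac{L\varrho^2}{10}\,Q^i(x/\varrho),\qquad\varrho=\frac R{\sqrt{12n^3}}.$$
The scaling is known in advance, so a protocol for the $f^i$ is also a protocol for the $Q^i$. The $f^i$ satisfy Assumption 1, the minimizer of $F$ has norm at most $R$, and
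$$\mu\ge\frac L{10Mn^2},\qquad F(0)-F^*\ge\frac{LR^2}{720Mn^2}.$$
Since $F(0)=0$, the inequality $Q(w)\ge Q^*/2$ becomes $F(w)-F^*\ge\frac12(F(0)-F^*)$ after rescaling. ∎
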